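# When can spatial confounding mimic interference? A Fisher information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured spatial confounding can create the appearance of interference. We ask when the imitation can be exact. We model the exposure and any number of confounders as sums of spatial components at unknown scales, and allow confounding at every scale. The local effect is then completely unidentified. We prove that the interference effect is nevertheless identified if and only if the exposure's distribution over scales has infinite Fisher information. Otherwise we find its sharp identified set, which in the simplest case has the form of a Cramér–Rao bound. Conditional and simultaneous autoregressive exposures satisfy the criterion, while smoother Matérn exposures do not. We also determine the minimax risk on every finite network up to universal constants. For conditional autoregressive exposures on rings and tori it is of order $1/\log n$. An instrumental-variable estimator attains this rate without knowing the covariance structure, and it extends to nonlinear outcome models.

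## 1 Introduction

Suppose that mortality in a county is associated with emissions in the surrounding counties, after adjusting for its own emissions. Pollution may be crossing county lines. Alternatively, the surrounding emissions may be a proxy for unmeasured regional conditions that affect health. Only under the first explanation would regulating a county benefit its neighbors.

Papadogeorgou and Samanta (2023) showed, with causal graphs and simulations, that standard analyses can mistake either mechanism for the other. They proposed a model containing both, and gave an identifiability theorem for it on a ring. That model has one confounder, conditional autoregressive (CAR) dependence, a restriction on how the confounder relates to neighboring exposures, and independent outcome errors. Their work suggests a more basic question. When is the confusion a flaw of a particular analysis, and when can confounding reproduce interference so exactly that no analysis could separate the two?

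Most identification theory for spatial confounding concerns the local effect in the absence of interference. One approach uses parametric covariances (Schnell and Papadogeorgou, 2020; Tang et al., 2026). Tang et al. show that the local effect is not identified under linear coregionalization, and they leave interference for future work. A second approach assumes that fine-scale variation in the exposure is unconfounded (Guan et al., 2023; Gilbert et al., 2025; Datta and Stein, 2025). Huang (2026) shows that the continuum form of this assumption does not identify the effect at a fixed lattice resolution when the residual spectrum is unknown.

Fewer results cover both mechanisms. Ogunsola and Johnson (2026) derive bias formulas. Khot et al. (2025) obtain identification from a sufficiency assumption on a reconstructed latent field, and Wu and Franks (2025) use panel data with factor confounding. We know of no necessary and sufficient condition for separating interference from confounding in a nonparametric covariance class.

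This paper makes five contributions. (a) We formulate a class that allows any number of confounders, confounding at all scales, and spatially dependent outcome errors. (b) We characterize identification of the interference effect by one functional of the exposure's law, and give the identified set when identification fails. (c) We find the minimax risk on every finite network. (d) We derive exact rates for the usual exposure models and construct an estimator that does not require the exposure's law. (e) We extend that estimator to unknown nonlinear outcome models. All proofs are in the Supplement.

## 2 Local and interference effects with confounding at every spatial scale

### 2.1 The network and the potential outcomes

Consider $n\ge3$ units with a symmetric, nonnegative adjacency matrix $A$ that has zero diagonal. Let $D$ be the diagonal matrix of degrees, assumed positive. Put $W=D^{-1}A$ and $L=I-W$. The eigenvalues $x_1,\dots,x_n$ of $L$ lie in $[0,2]$ and include $0$. The exposure vector is $Z$, and the neighborhood exposure is $\bar Z=WZ$.

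We take all variables to be centered and omit measured covariates. Until Section 4.3, the potential outcomes are $Y_i(z,\bar z)=\beta_Zz+\beta_{\bar Z}\bar z+R_i$, so we observe $Z$ and

$$Y=\beta_ZZ+\beta_{\bar Z}WZ+R. \tag{1}$$

Here $\beta_Z$ is the local effect and $\beta_{\bar Z}$ is the interference effect.

### 2.2 Scale mixtures for the exposure and the confounders

The heat kernel $K_t=e^{-tL}D^{-1}$ is the covariance of white noise after diffusion on the network. We call $t\ge0$ its scale. At scale zero the units are independent.

**Assumption 1 (Scale mixture).** We have $R=U+\epsilon$. The pair $(Z,U)$ is centered Gaussian with covariance $\int M(dt)\otimes K_t$, where $M$ is a finite measure on $[0,\infty)$ with positive semidefinite $2\times2$ values. The error $\epsilon$ is centered Gaussian and independent of $(Z,U)$, with arbitrary covariance.

This is a network analogue of the mixtures of Gaussian kernels of Schoenberg (1938). The variable $U$ is the combined contribution of all confounders to the outcome.

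We choose the units of $Z$ so that $m=M_{11}$ is a probability measure, and call $m$ the *scale distribution* of the exposure. Positive semidefiniteness gives $M_{12}=gm$ and $M_{22}\ge g^2m$ for some $g\in L^2(m)$. Any excess of $M_{22}$ over $g^2m$ can be absorbed in $\epsilon$, so we take $M_{22}=g^2m$. Then

$$\operatorname{Var}(Z)=\int K_t\,m(dt),\qquad \operatorname{Cov}(R,Z)=\int g(t)K_t\,m(dt),\qquad g\in L^2(m). \tag{2}$$

The value $g(t)$ is the strength of confounding at scale $t$. It need not be smooth or of one sign, and it need not vanish at fine scales.

Every linear combination of independent scale mixtures is again a scale mixture. The graph Matérn covariance $\kappa^\alpha(\kappa I+L)^{-\alpha}D^{-1}$ (compare Borovitskiy et al., 2021) has $m=\mathrm{Gamma}(\alpha,\kappa)$, with shape $\alpha$ and rate $\kappa$. The case $\alpha=1$ is a CAR field. The case $\alpha=2$ is a simultaneous autoregression (SAR) whose innovation variances are inversely proportional to degree. Multivariate CAR fields are covered through their coregionalized form (Jin et al., 2007).

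**Proposition 1.** *Let $(Z,U^1,\dots,U^p)$ be centered Gaussian with precision $\Omega_0\otimes D-\Omega_1\otimes A$, where $\Omega_0\succ\Omega_1\succeq0$.*

*(a) Assumption 1 holds for $U=\sum_jc_jU^j$. The measure $m$ is a finite mixture of exponential distributions, possibly with an atom at zero. There is no atom if $\Omega_1\succ0$.*

*(b) Suppose that $\Omega_1\succ0$ and that its entries linking $Z$ to the confounders vanish. Then (2) also holds for $R=\sum_j(c_jU^j+c_j'WU^j)+\epsilon$.*

With a common adjacency matrix and positive spatial parameters, the model of Papadogeorgou and Samanta (2023) is the case $p=1$ of part (b). It therefore satisfies (2), even with its neighborhood confounding term.

### 2.3 Growing networks

Asymptotic statements refer to a sequence of networks with $n\to\infty$.

**Assumption 2 (Rich spectrum).** There are $0<a<b\le2$ and $\gamma,C_0>0$ such that, for all large $n$, every subinterval of $[a,b]$ of length $C_0/\log n$ contains at least $n^\gamma$ eigenvalues of $L$, counted with multiplicity.

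Rings, paths and square tori of any fixed dimension satisfy this assumption, by the cosine formulas for their eigenvalues.

## 3 Identifiability of the interference effect when the local effect is not identifiable

Hold $\beta_Z,\beta_{\bar Z},m,g$ fixed along the sequence, and let $\operatorname{Var}(\epsilon)$ vary freely. The *identified set* of an effect consists of its values over all parameters that give the true law of $(Z,Y)$ on every network in the sequence.

Let $\mathcal I(m)$ be the Fisher information of $m$ for location. It is finite when $m$ has a density $\mu$ that is absolutely continuous on the whole real line, with $\mu'=s\mu$ for a score $s\in L^2(m)$. In that case $\mathcal I(m)=\int s^2dm$. An atom, or a jump of the density at zero, makes $\mathcal I(m)$ infinite.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) The measure $m$ is identified. The identified set of $\beta_Z$ is the real line.*

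*(b) If $\mathcal I(m)=\infty$, then $\beta_{\bar Z}$ is identified. This remains true if Assumption 1 is weakened to (2).*

*(c) If $\mathcal I(m)<\infty$, define*

$$J_1(x)=\int e^{-tx}g(t)\{s(t)-x\}\,m(dt),\qquad J_2(x)=\int e^{-tx}\{s(t)-x\}^2\,m(dt).$$

*Then $\beta_{\bar Z}+\delta$ is in the identified set if and only if, on every network in the sequence,*

$$\operatorname{Var}(\epsilon)\succeq\{2\delta J_1(L)+\delta^2J_2(L)\}D^{-1}. \tag{3}$$

*This set is an interval. It has positive length if $\operatorname{Var}(\epsilon)\succeq\sigma^2D^{-1}$ for some fixed $\sigma>0$. If $g=0$ and $\operatorname{Var}(\epsilon)=\sigma^2D^{-1}$, it equals*

$$\Big[\beta_{\bar Z}-\sigma/\sqrt{\mathcal I(m)},\ \ \beta_{\bar Z}+\sigma/\sqrt{\mathcal I(m)}\Big].$$

The last statement answers our opening question. An unconfounded model with interference $\beta_{\bar Z}$ and error covariance $\sigma^2D^{-1}$ can be reproduced exactly by a confounded model without interference if and only if

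$$\beta_{\bar Z}^2\,\mathcal I(m)\le\sigma^2.$$

The proof shows why Fisher information appears. Up to a multiple of $Z$, interference adds a multiple of $LZ$ to the outcome. Since $LK_t=-\partial_tK_t$, this acts on the cross-covariance as an infinitesimal translation of $m$. Confounding acts by reweighting $m$. The only reweighting that matches a translation is the score, and the corresponding confounder has total scale mass $\mathcal I(m)$.

Every model in Proposition 1 has $\mathcal I(m)=\infty$. Its interference effect is therefore identified even if the analyst assumes only (2), without knowing the number of confounders or their covariance model. For Matérn exposures, $\mathcal I(m)$ is infinite when $\alpha\le2$ and equals $\kappa^2/(\alpha-2)$ when $\alpha>2$.

Three remarks describe the scope of the theorem.

(a) Failure of identification does not depend on allowing correlated errors. When $\mathcal I(m)<\infty$, Supplement B gives two equivalent models with opposite interference effects and the same independent errors.

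(b) The order of interference can be unknown. Suppose that $Y=\pi(L)Z+R$ for an unknown polynomial $\pi$, and that $x^2\int e^{-tx}m(dt)\to\infty$ as $x\to\infty$, as holds for CAR exposures. Then (2) identifies $\pi$ up to its constant term (Supplement B).

(c) The form of the exposure mapping matters. For a CAR exposure, the diffused exposure $e^{-hL}Z$ has the same covariance with $Z$ as the confounder with $g(t)=e^{\kappa h}1\{t>h\}$. Similarly, an unrestricted neighborhood confounder $WU$ cannot be allowed, because $U$ could be a multiple of $Z$.

## 4 Estimation of the interference effect from one network

An identified network effect can still be hard to estimate (Hayes and Levin, 2024). Section 4.1 gives the minimax risk when $m$ is known. Section 4.2 treats unknown $m$ and computes rates. Section 4.3 removes linearity.

### 4.1 The minimax risk on an arbitrary network

Let $\Theta(m)$ consist of the models (1) in which $(Z,R)$ is centered Gaussian and satisfies (2), with

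$$|\beta_Z|\le1,\qquad|\beta_{\bar Z}|\le1,\qquad\int g^2dm\le1,\qquad\operatorname{Var}(R)\preceq2D^{-1}.$$

For a finite signed measure $\nu$, write $\hat\nu(x)=\int e^{-tx}\nu(dt)$. Define

$$v_k=x_k\hat m(x_k),\qquad H_{jk}=\hat m(x_j+x_k),\qquad\Lambda=\operatorname{diag}\{\hat m(x_k)\}.$$

For $w\in\mathbb R^n$, put $\psi_w(t)=\sum_kw_ke^{-tx_k}$. The part of the Fisher information that is visible on the network is

$$\mathcal I_n(m)=v^\top(H+\Lambda)^{-1}v=\sup_{w\ne0}\frac{(\int\psi_w'\,dm)^2}{\int\psi_w^2\,dm+w^\top\Lambda w}. \tag{4}$$

This is the variational formula of Huber (1964) for Fisher information, with test functions supplied by the network and a penalty for sampling noise.

**Theorem 2.** *For every network and every $m$,*

$$\frac18\min\Big\{1,\frac1{\mathcal I_n(m)}\Big\}\le\inf_{\hat\beta}\sup_{\Theta(m)}E(\hat\beta-\beta_{\bar Z})^2\le24\min\Big\{1,\frac1{\mathcal I_n(m)}\Big\}.$$

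*The lower bound already holds under Assumption 1 with $\operatorname{Var}(\epsilon)=D^{-1}$. Moreover, $\mathcal I_n(m)\le\mathcal I(m)$, and $\mathcal I_n(m)\to\mathcal I(m)$ under Assumption 2.*

Under Assumption 2, uniformly consistent estimation over $\Theta(m)$ is therefore possible exactly when $\mathcal I(m)=\infty$. The proof matches an estimator to a hardest pair of models by duality, in the spirit of Donoho (1994).

### 4.2 Rates, and an estimator that does not use the exposure's law

Let $e_k$ be orthonormal eigenvectors of the symmetric matrix $D^{1/2}LD^{-1/2}$. Define the spectral coordinates $z_k=e_k^\top D^{1/2}Z$ and $y_k=e_k^\top D^{1/2}Y$. Consider

$$\hat\beta_w=-\frac{\sum_kw_kz_ky_k}{\sum_kw_kx_kz_k^2},\qquad\text{truncated to }[-1,1]. \tag{5}$$

This estimator uses a filtered exposure as an instrument for $LZ$. Woodward et al. (2024) interpret several adjustments for the local effect in a similar way. Here no component of the exposure is assumed to be unconfounded. The filter is chosen so that its worst-case confounding is small relative to its strength as an instrument.

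**Theorem 3.** *Suppose that Assumption 2 holds.*

*(a) There are weights $w$ and constants $C,n_0$, depending only on the networks, such that for every $n\ge n_0$ and every $m$,*

$$\sup_{\Theta(m)}E(\hat\beta_w-\beta_{\bar Z})^2\le\frac{C}{(\log n)^2\;m([0,1/\log n])}. \tag{6}$$

*(b) For fixed $m$, the minimax mean squared error over $\Theta(m)$ has the following exact order.*

| Exposure | Scale distribution | Minimax order |
|---|---|---|
| CAR, or Proposition 1 with $\Omega_1\succ0$ | finite exponential mixture | $1/\log n$ |
| Matérn, $0<\alpha<2$ | $\mathrm{Gamma}(\alpha,\kappa)$ | $(\log n)^{\alpha-2}$ |
| SAR | $\mathrm{Gamma}(2,\kappa)$ | $1/\log\log n$ |
| Matérn, $\alpha>2$ | $\mathrm{Gamma}(\alpha,\kappa)$ | $1$ |

*The lower bounds hold for every sequence of networks, with or without Assumption 2.*

The single estimator in part (a) attains all the rates in the first two rows.

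### 4.3 Nonlinear outcome models

Now let

$$Y_i(z,\bar z)=f(z,\bar z,U_i^1,\dots,U_i^p)+\epsilon_i,$$

where $f$ and $p$ are unknown. Consider the estimand $\iota=E\,\partial_{\bar z}f(Z_i,\bar Z_i,U_i^1,\dots,U_i^p)$. On a vertex-transitive network, such as a ring or a torus, it does not depend on $i$. It is the derivative at zero of the effect of shifting all neighborhood exposures, one of the estimands of Papadogeorgou and Samanta (2023).

**Theorem 4.** *Let the networks be vertex-transitive and satisfy Assumption 2. Let $(Z,U^1,\dots,U^p)$ be centered Gaussian with covariance $\int M(dt)\otimes K_t$, where $M$ is positive semidefinite, $M_{11}=m$ and $M([0,\infty))\preceq BI$. Let $f$ be continuously differentiable with $\|\nabla f\|\le B$. Let $\epsilon$ be centered and independent of these fields, with $\operatorname{Var}(\epsilon)\preceq BD^{-1}$.*

*Then the estimator of Theorem 3(a), truncated to $[-B,B]$ instead of $[-1,1]$, satisfies the bound (6) as an estimator of $\iota$. The constant depends on $B$, but not on $p$, $f$ or $M$.*

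## 5 Discussion

Within the class of scale mixtures, whether confounding can imitate interference is decided by the law of the exposure alone. For CAR exposures it cannot, even though confounding can imitate any local effect. An interference effect can thus rest on weaker assumptions than the local effect estimated beside it.

The imitation can nevertheless be very close. For a CAR exposure, no sequence of networks permits a worst-case mean squared error of smaller order than $1/\log n$. Any faster guarantee must rely on further restrictions on the confounding.

Our results are theoretical, and we have not studied the numerical performance of (5). They use one known network for both the covariances and the exposure mapping, and the risk bounds use Gaussian exposures. Condition (2) is also a substantive restriction, since an unrestricted $R$ could contain $WZ$ itself. Binary exposures and differing adjacency matrices remain open.

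# Supplementary Materials

Write $\beta=\beta_{\bar Z}$ and $\beta_+=\beta_Z+\beta_{\bar Z}$. Norms of functions of $t$ are in $L^2(m)$, and norms of vectors are Euclidean. Shrinking the interval in Assumption 2 if necessary, we take $b\le3a/2$.

Let $r_k$ be the spectral coordinates of $R$. Since $D^{1/2}K_tD^{1/2}e_k=e^{-tx_k}e_k$, equations (1) and (2) become

$$y_k=(\beta_+-\beta x_k)z_k+r_k,\qquad Ez_jz_k=1_{j=k}\,\hat m(x_k),\qquad Er_jz_k=1_{j=k}\,\widehat{gm}(x_k). \tag{S.1}$$

## Supplement A. Multivariate CAR models as scale mixtures

*Proof of Proposition 1.* Choose an invertible $\Gamma$ with $\Gamma^\top\Omega_0\Gamma=I$ and $\Gamma^\top\Omega_1\Gamma=\operatorname{diag}(\phi_j)$, where $0\le\phi_j<1$. If $\Gamma_j$ are its columns, the covariance of $X=(Z,U^1,\dots,U^p)$ is $\sum_j\Gamma_j\Gamma_j^\top\otimes(D-\phi_jA)^{-1}$. For $\phi=0$ the last factor is $K_0$. For $\phi>0$ it is

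$$\{(1-\phi)I+\phi L\}^{-1}D^{-1}=\phi^{-1}\int_0^\infty e^{-t(1-\phi)/\phi}K_t\,dt.$$

Hence $Z$ and any linear combination of the components of $X$ form a scale mixture, with $m$ as stated. This proves (a).

For (b), put $X^*=(\Omega_0\otimes D-\Omega_1\otimes A)X$. Then $\operatorname{Cov}(X^*,X)=I$, so the confounder blocks of $X^*$ are uncorrelated with $Z$. Index the blocks from $0$, with $X^0=Z$. For $j\ge1$, block $j$ multiplied by $D^{-1}$ is

$$\sum_{l\ge0}(\Omega_0)_{jl}X^l-\sum_{l\ge1}(\Omega_1)_{jl}WU^l.$$

The confounder block of $\Omega_1$ is invertible. Thus each $WU^l$ is a fixed linear combination of the components of $X$, plus a vector uncorrelated with $Z$. Now (2) follows from the first paragraph. ∎

## Supplement B. Identifiability and the identified set

**Lemma S.1.** *There is an $s\in L^2(m)$ with $x\hat m(x)=\widehat{sm}(x)$ for all $x>0$ if and only if $\mathcal I(m)<\infty$. In that case $s$ is the score.*

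*Proof.* For $s\in L^2(m)$, let $\mu(t)=\int_{[0,t]}s\,dm$, a bounded function. By Fubini's theorem, $\int_0^\infty e^{-tx}\mu(t)\,dt=\widehat{sm}(x)/x$. By uniqueness of Laplace transforms, the stated identity holds exactly when $m(dt)=\mu(t)\,dt$. This says that $m$ has a density satisfying $\mu(t)=\int_0^ts(u)\mu(u)\,du$. Equivalently, the density extended by zero is absolutely continuous on $\mathbb R$ and has score $s$. ∎

*Proof of Theorem 1.* (a) The eigenvalues along the sequence are dense in $[a,b]$, and Laplace transforms of finite measures are analytic on $(0,\infty)$. By (S.1), the observed laws therefore determine

$$\hat m(x)\qquad\text{and}\qquad(\beta_+-\beta x)\hat m(x)+\widehat{gm}(x)$$

for all $x>0$. In particular they determine $m$. Replacing $(\beta_Z,U)$ by $(\beta_Z+c,U-cZ)$ preserves Assumption 1 and the data, for every real $c$. This last step is the argument of Tang et al. (2026, Theorem 4).

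(b) Take an equivalent parameter, marked by tildes, with $\tilde\beta=\beta+\delta$. By the substitution in (a), we may assume that $\tilde\beta_+=\beta_+$. Equality of the cross-covariances then says

$$\delta\,x\hat m(x)=\widehat{(\tilde g-g)m}(x),\qquad x>0. \tag{S.2}$$

If $\delta\ne0$, Lemma S.1 gives $\mathcal I(m)<\infty$. This argument uses only (2).

(c) By Lemma S.1, equation (S.2) holds exactly when $\tilde g=g+\delta s$. Both laws are centered Gaussian, so it remains to match the variance of $Y-\beta_+Z+(\beta+\delta)LZ$. This variable is $\tilde R$ in the new model and $R+\delta LZ$ in the original one. The variances agree exactly when

$$\operatorname{Var}(\tilde\epsilon)=\operatorname{Var}(\epsilon)+\Big[\widehat{g^2m}+2\delta x\,\widehat{gm}+\delta^2x^2\hat m-\widehat{(g+\delta s)^2m}\Big](L)\,D^{-1}.$$

Since $\widehat{sm}=x\hat m$, we have $J_2=\widehat{s^2m}-x^2\hat m$. The bracket therefore equals $-2\delta J_1-\delta^2J_2$. An error $\tilde\epsilon$ with the required covariance exists if and only if (3) holds.

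The solutions of (3) form an interval because $J_2\ge0$. If $\operatorname{Var}(\epsilon)\succeq\sigma^2D^{-1}$, they include a neighborhood of zero, because $J_1$ and $J_2$ are bounded on $[0,2]$. Finally, if $g=0$ and $\operatorname{Var}(\epsilon)=\sigma^2D^{-1}$, condition (3) reads $\delta^2\max_kJ_2(x_k)\le\sigma^2$. The maximum is $\mathcal I(m)$, since $J_2(x)\le\int s^2dm=J_2(0)$ and $0$ is an eigenvalue. ∎

*Proof of remarks (a) and (b) in Section 3.* For (a), take $\beta_+=0$, $\beta=\pm\delta$ and $g=\pm\delta s$, with the same error law. Let $u_k$ be the coordinates of a confounder with $g=s$. The outcome coordinates are $\pm\delta(u_k-x_kz_k)$ plus error. By Lemma S.1, the centered Gaussian vector $(u_k-x_kz_k)_k$ is independent of $Z$. Hence the sign does not affect the observed law.

For (b), two equivalent models satisfy $\pi-\tilde\pi=\widehat{(\tilde g-g)m}/\hat m$ on $(0,\infty)$. By the Cauchy–Schwarz inequality, the right side is at most $\|\tilde g-g\|\,\hat m(x)^{-1/2}=o(x)$ in absolute value. So $\pi-\tilde\pi$ is constant. ∎

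## Supplement C. The minimax risk on a finite network

### C.1 Two preliminary results

Put $\Delta_s(x)=x\hat m(x)-\widehat{sm}(x)$ and $w^*=(H+\Lambda)^{-1}v$. Note that $\|\psi_w\|^2=w^\top Hw$ and $\int\psi_w'\,dm=-v^\top w$, which gives the second equality in (4).

**Lemma S.2.** *We have*

$$\mathcal I_n(m)=\min_{s\in L^2(m)}\Big\{\|s\|^2+\sum_k\frac{\Delta_s(x_k)^2}{\hat m(x_k)}\Big\}.$$

*The minimum is attained at $s_n=\psi_{w^*}$, for which $\Delta_{s_n}(x_k)=\hat m(x_k)w_k^*$.*

*Proof.* For all $s$ and $w$, we have $v^\top w=\int s\psi_w\,dm+\sum_kw_k\Delta_s(x_k)$. By Cauchy–Schwarz and (4), $\mathcal I_n(m)$ is at most the expression in braces. For $s=s_n$, the vector $(\Delta_s(x_k))_k$ is $v-Hw^*=\Lambda w^*$. The expression then equals $w^{*\top}(H+\Lambda)w^*=\mathcal I_n(m)$. ∎

**Lemma S.3.** *Under Assumption 2 there is a $c_0>0$ with the following property. For all large $n$ and every $\xi\in[a,b]$, some $w$ supported on $\{k:x_k\in[a,b]\}$ satisfies*

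$$\sup_{t\ge0}|\psi_w(t)-e^{-\xi t}|+\sup_{t\ge0}|\psi_w'(t)+\xi e^{-\xi t}|+\|w\|\le n^{-c_0}.$$

*Proof.* Let $\ell=\lfloor c\log n\rfloor$. Divide $[a,b]$ into $2\ell$ equal intervals and retain every second one. For small $c$, each retained interval contains at least $n^\gamma$ eigenvalues. Form $\lceil n^\gamma\rceil$ disjoint sets of indices, each with one eigenvalue from every retained interval.

Within a set, the $i$th and $j$th eigenvalues are at least $|i-j|(b-a)/(2\ell)$ apart. The Lagrange weights for interpolating at $\xi$ from these nodes therefore have absolute sum at most

$$\sum_{i=1}^\ell\frac{(2\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}=\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le(4e)^\ell.$$

We have $t^je^{-ta}\le j!/a^j$ for all $t\ge0$. So the $\ell$th derivatives in $x$ of $e^{-tx}$ and $xe^{-tx}$ are bounded by $4\,\ell!/a^\ell$ on $[a,b]$. Both interpolation errors are thus at most $4\{(b-a)/a\}^\ell\le4\cdot2^{-\ell}$, uniformly in $t$.

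Let $w$ be the average of the Lagrange weight vectors over the disjoint sets. The error bounds are preserved, and $\|w\|^2\le(4e)^{2\ell}n^{-\gamma}$. Choosing $c$ so that also $(4e)^{2\ell}\le n^{\gamma/2}$ proves the lemma. ∎

For the weights of Lemma S.3, the sum $\sum_kw_k\Delta_s(x_k)=\int(-\psi_w'-s\psi_w)\,dm$ differs from $\Delta_s(\xi)$ by at most $n^{-c_0}(1+\|s\|)$. Since $\hat m\le1$, Lemma S.2 bounds both $\|s_n\|^2$ and $\sum_k\Delta_{s_n}(x_k)^2$ by $\mathcal I_n(m)$. Hence

$$\sup_{\xi\in[a,b]}|\Delta_{s_n}(\xi)|\le n^{-c_0}\big\{1+2\,\mathcal I_n(m)^{1/2}\big\}. \tag{S.3}$$

### C.2 Proof of Theorem 2

**Upper bound.** Let $S_1=\sum_kw_ky_kz_k$. By (S.1),

$$ES_1+\beta v^\top w=\int(\beta_++g)\psi_w\,dm,$$

and the square of the right side is at most $9w^\top Hw$. By (S.1) and the Gaussian fourth-moment formula, the products $y_kz_k$ are uncorrelated, with variances at most $2\operatorname{Var}(y_k)\hat m(x_k)$. Since $|\beta_+-\beta x_k|\le2$, we have $\operatorname{Var}(y_k)\le(2+\sqrt2)^2<12$. Thus $\operatorname{Var}(S_1)\le24w^\top\Lambda w$.

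Take $w=w^*$. Then $v^\top w=w^\top(H+\Lambda)w=\mathcal I_n(m)$, which is positive because $L\ne0$. The estimator $-S_1/\mathcal I_n(m)$ has risk at most $24/\mathcal I_n(m)$. The estimator $0$ has risk at most $1$.

**Lower bound.** Let $\delta=\frac12\min\{1,\mathcal I_n(m)^{-1/2}\}$. Consider the two models under Assumption 1 with

$$\beta=\pm\delta,\qquad\beta_Z=\mp\delta,\qquad g=\pm\delta s_n,\qquad\operatorname{Var}(\epsilon)=D^{-1}.$$

Both lie in $\Theta(m)$, since $\delta^2\|s_n\|^2\le1/4$. They give $Z$ the same law. Given $Z$, the $y_k$ are independent Gaussians with means

$$\mp\delta\,\frac{\Delta_{s_n}(x_k)}{\hat m(x_k)}\,z_k=\mp\delta w_k^*z_k.$$

Their conditional variances agree in the two models and are at least $1$. The Kullback–Leibler divergence is therefore at most $2\delta^2w^{*\top}\Lambda w^*\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

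Every estimator satisfies $(\hat\beta-\delta)^2+(\hat\beta+\delta)^2\ge2\delta^2$. Integrating against the minimum of the two densities shows that one of the two risks is at least $\delta^2/2$, as claimed.

**The limit.** If $\mathcal I(m)<\infty$, inserting the score in Lemma S.2 gives $\mathcal I_n(m)\le\mathcal I(m)$. Conversely, suppose that $\mathcal I_n(m)$ tends to a finite limit $\mathcal I^*$ along a subsequence. Along a further subsequence, $s_n$ converges weakly in $L^2(m)$ to some $s$ with $\|s\|^2\le\mathcal I^*$. By (S.3), $\Delta_s=0$ on $[a,b]$, and hence on $(0,\infty)$. Lemma S.1 gives $\mathcal I(m)=\|s\|^2\le\mathcal I^*$. ∎

## Supplement D. Rates of estimation

### D.1 Proof of Theorem 3(a)

**A test function.** We first construct a decreasing $\psi$ whose square is small relative to $|\psi'|$ at every scale. Let $N=\lfloor c_1\log n\rfloor$, with $c_1>0$ chosen below, and let $\eta=(b-a)/(2N)$. Let $T_N$ be the Chebyshev polynomial and put $u_0=\cosh(N^{-1}\operatorname{arccosh}2)$. Since $T_N(u_0)=2$, the function

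$$q(u)=(u_0-1)\,\frac{2-T_N(u)}{u_0-u}$$

is a polynomial of degree $N-1$. Define

$$\chi(t)=e^{-at}q(e^{-\eta t})^2,\qquad\psi(t)=\int_t^\infty\chi(u)\,du,\qquad\omega(t)=\frac{u_0-e^{-\eta t}}{u_0-1}.$$

Because $|T_N|\le1$ on $[0,1]$,

$$e^{-at}\omega(t)^{-2}\le\chi(t)\le9e^{-at}\omega(t)^{-2}.$$

We also have $\omega(0)=1$ and $\omega'(t)=\lambda e^{-\eta t}$, where $\lambda=\eta/(u_0-1)\asymp\log n$. Therefore

$$\psi(t)\le\frac{9e^{-(a-\eta)t}}{\lambda}\int_t^\infty\frac{\omega'(u)}{\omega(u)^2}\,du\le\frac{9e^{-(a-\eta)t}}{\lambda\,\omega(t)}.$$

Since $2\eta\le a$, this gives $\psi^2\le81\chi/\lambda^2$ on $[0,\infty)$. Since $\omega(t)\le1+\lambda t$, the function $\chi$ is bounded below by a positive constant on $[0,1/\log n]$. With $F=\int\chi\,dm$, we obtain for every $m$

$$\|\psi\|^2\le81F/\lambda^2,\qquad F\ge c\,m([0,1/\log n]). \tag{S.4}$$

**The weights.** The polynomial $q^2$ has degree less than $2N$ and is bounded by $9$ on $[0,1]$. Lagrange interpolation at equally spaced points shows that its coefficients have absolute sum at most $C_1^N$, for an absolute constant $C_1$. So $\psi$ is a combination of the functions $e^{-(a+j\eta)t}$, with $a+j\eta\in[a,b]$, whose coefficients have absolute sum at most $C_1^N/a$.

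Choose $c_1$ so that this sum is at most $n^{c_0/2}$ for large $n$. Applying Lemma S.3 to each term gives a vector $w$, independent of $m$, with

$$\sup_t|\psi_w-\psi|+\sup_t|\psi_w'+\chi|+\|w\|\le\rho_n:=n^{-c_0/2}.$$

**The risk.** If $m([0,1/\log n])\le(\log n)^{-2}$, then (6) holds with $C=4$. Otherwise (S.4) gives $F\ge c(\log n)^{-2}$. Then $\rho_n\le F/4$ and $\rho_n^2\lambda^2\le F$ for all $n$ beyond a threshold that does not depend on $m$. Put

$$S_0=\sum_kw_kx_kz_k^2,\qquad S=S_1+\beta S_0=\sum_kw_k(\beta_+z_k+r_k)z_k.$$

We have $ES_0=-\int\psi_w'\,dm\ge3F/4$ and $\operatorname{Var}(S_0)\le8\rho_n^2$. Chebyshev's inequality gives $P(S_0<F/2)\le128\rho_n^2/F^2$. The calculation in C.2, together with (S.4), gives

$$ES^2\le9\|\psi_w\|^2+24\|w\|^2\le CF/\lambda^2. \tag{S.5}$$

When $S_0\ge F/2$, we have $|\hat\beta_w-\beta|\le2|S|/F$. On the complementary event, $|\hat\beta_w-\beta|\le2$. Hence the risk is at most $C/(\lambda^2F)$, and (S.4) yields (6). ∎

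### D.2 Proof of Theorem 3(b)

By Theorem 2, it suffices to find the order of $\mathcal I_n(m)$. The last row of the table follows from $\mathcal I_n(m)\le\mathcal I(m)=\kappa^2/(\alpha-2)$.

Let $m=\mathrm{Gamma}(\alpha,\kappa)$ with $0<\alpha\le2$. Put

$$\nu_j=\frac{j!\,\Gamma(\alpha)}{\Gamma(\alpha+j)}\asymp(j+1)^{1-\alpha},\qquad P_j(t)=\nu_jL_j^{(\alpha-1)}(\kappa t),$$

where $L_j^{(\alpha-1)}$ is the Laguerre polynomial. The $P_j$ form an orthogonal basis of $L^2(m)$. The classical norm and Laplace transform formulas give

$$\|P_j\|^2=\nu_j,\qquad\widehat{P_jm}(x)=\zeta^j\,\hat m(x),\qquad\zeta=\frac{x}{\kappa+x}.$$

Note that $x=\kappa\sum_{j\ge1}\zeta^j$.

**Upper bound on $\mathcal I_n$.** For $s=\kappa\sum_{j=1}^NP_j$, we have $\Delta_s(x)=x\zeta^N\hat m(x)$. On every network, Lemma S.2 gives

$$\mathcal I_n(m)\le\kappa^2\sum_{j=1}^N\nu_j+4n\Big(\frac2{\kappa+2}\Big)^{2N}.$$

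Take $N=\lceil\log n/\{2\log(1+\kappa/2)\}\rceil$, so that the last term is at most $4$. Then $\mathcal I_n(m)=O\{(\log n)^{2-\alpha}\}$ for $\alpha<2$, and $\mathcal I_n(m)=O(\log\log n)$ for $\alpha=2$.

**Lower bound on $\mathcal I_n$.** Expand $s_n=\sum_j\theta_jP_j$. Then

$$\frac{\Delta_{s_n}(x)}{\hat m(x)}=G(\zeta):=-\theta_0+\sum_{j\ge1}(\kappa-\theta_j)\zeta^j.$$

Fix $\varrho$ with $b/(\kappa+b)<\varrho<1$. Since $\theta_j^2\nu_j\le\mathcal I_n(m)\le C(\log n)^2$, the function $G$ is analytic in the unit disc and bounded by $C\log n$ on $|\zeta|\le\varrho$. By (S.3), it is bounded by $Cn^{-c_0}\log n$ on the segment corresponding to $[a,b]$.

We use the classical two-constants theorem. If an analytic function is bounded by $B_0$ on a disc and by $\varepsilon B_0$ on a nondegenerate compact segment inside it, with $\varepsilon\le1$, then it is bounded by $\varepsilon^hB_0$ on any given compact subset. The exponent $h>0$ depends only on the three sets.

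It follows that $|G|\le n^{-c}$ on $|\zeta|=\varrho/2$ for large $n$. Cauchy's estimate gives $|\kappa-\theta_j|\le n^{-c}(2/\varrho)^j$, which is at most $\kappa/2$ for $1\le j\le c'\log n$. Consequently,

$$\mathcal I_n(m)\ge\|s_n\|^2\ge\frac{\kappa^2}{4}\sum_{1\le j\le c'\log n}\nu_j.$$

This matches the upper bound and proves the second and third rows.

**Exponential mixtures.** We can write $\mathcal I_n(m)=\sup_w\{2v^\top w-w^\top(H+\Lambda)w\}$. This is a supremum of linear functions of $m$, so it is convex in $m$. The case $\alpha=1$ therefore gives $\mathcal I_n(m)=O(\log n)$ for every finite exponential mixture, on every network. For such a mixture, $m([0,1/\log n])\asymp1/\log n$, so part (a) supplies the matching upper bound on the risk. ∎

## Supplement E. Nonlinear outcome models

*Proof of Theorem 4.* Vertex transitivity implies that $D=dI$, that $W$ is symmetric, and that the law of $(Z_i,\bar Z_i,U_i^1,\dots,U_i^p)$ does not depend on $i$. Define $(\beta_Z,\beta,c_1,\dots,c_p)=E\nabla f$, so that $\beta=\iota$. Gaussian integration by parts (Stein's identity) gives

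$$\operatorname{Cov}(Y,Z)=\operatorname{Cov}\Big(\beta_ZZ+\beta WZ+\sum_jc_jU^j,\ Z\Big).$$

Thus $R=Y-\beta_ZZ-\beta WZ$ satisfies (2), with $\|g\|^2\le B\sum_jc_j^2\le B^3$.

Use the weights and notation of D.1. The analysis of $S_0$ is unchanged, and $|ES|\le C\|\psi_w\|$, where constants now depend on $B$. To recover (S.5) with a different constant, it remains to show that $\operatorname{Var}(S)\le C\|w\|^2$.

The vector $\sqrt d\,(Z,U^1,\dots,U^p)$ has covariance at most $BI$. It is therefore the image of a standard Gaussian vector under a linear map of norm at most $\sqrt B$. Let $h_k$ be the spectral coordinates of $\beta_+Z+R-\epsilon$. Since $\|W\|\le1$ and $\|\nabla f\|\le B$, both $(h_k)_k$ and $(z_k)_k$ are Lipschitz functions of that standard Gaussian vector, with constants depending only on $B$.

The mean of $R$ is a constant vector, and constant vectors lie in the null space of $L$. So $Eh_k=0$ whenever $x_k\ne0$, and in particular whenever $w_k\ne0$. For these $k$, the Gaussian Poincaré inequality $\operatorname{Var}(\Phi)\le E\|\nabla\Phi\|^2$ gives $Eh_k^2\le C$. A second application, with the product rule, gives

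$$\operatorname{Var}\Big(\sum_kw_kh_kz_k\Big)\le C\sum_kw_k^2\,(Ez_k^2+Eh_k^2)\le C\|w\|^2.$$

By independence, the contribution of $\epsilon$ to $S$ has variance at most $B\|w\|^2$. Hence $\operatorname{Var}(S)\le C\|w\|^2$, and the last step of D.1 completes the proof. ∎
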